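# Minimax Hypothesis Testing for the Bradley-Terry-Luce Model under Adaptive Matchmaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing minimax tests of the Bradley-Terry-Luce (BTL) model assume that the pairs to be compared are fixed before any outcome is seen. Tournaments, rating systems, and leaderboards often choose them from earlier results. We determine the critical threshold in this adaptive setting, including its leading constant. Suppose that an arbitrary matchmaker schedules at most $m$ pairs among $n$ agents, and that each scheduled pair is compared $k\ge2$ times. For fixed $k$ and $m/n\to\infty$, the smallest squared distance from the BTL class on the scheduled pairs that can always be detected is
$$(1+o(1))\,\frac{n}{2k}\,\log\min\Big\{\frac mn,\;n^{2/3}\Big\}.$$
The upper bound needs no assumption on connectivity, expansion, principal ratio, or dynamic range. It is attained by a lack-of-fit statistic that ties the fitted model to sequential forecasts of the outcomes. For $m\le n^{3/2}$, the lower bound is attained by a deterministic, publicly known matchmaker, under which a mixture of BTL models and a mixture of intransitive models produce identically distributed data. Adaptivity therefore invalidates the $O(n/k)$ guarantee known for fixed graphs. On sparse graphs, it can raise the squared threshold from order at most $\sqrt n$ to order $n$.

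**Index Terms.** Bradley-Terry-Luce model, hypothesis testing, minimax risk, adaptive data collection, sequential prediction.

## I. Introduction

Pairwise comparisons underlie sports rankings, online game ratings, and leaderboards for language models. They are usually summarized through the Bradley-Terry-Luce (BTL) model [3], [4], which gives each of $n$ agents a skill $\theta_i\in\mathbb R$ and sets
$$\mathbb P(j\text{ beats }i)=\frac{e^{\theta_j}}{e^{\theta_i}+e^{\theta_j}}.$$

Makur and Singh [1] asked how large a departure from this model must be before it can be detected. They measured the departure, up to constants, by the Frobenius distance to the BTL class on the observed pairs, divided by $n$. With $k$ comparisons per pair, they proved that the critical threshold satisfies $\varepsilon_{\mathsf c}^2=O(1/(nk))$ under expansion and principal ratio assumptions, and that this is tight on the complete graph. Their sequel [2] gives the same upper bound on general graphs when the win probabilities are bounded away from $0$ and $1$.

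Both papers require the observation graph to be independent of the outcomes. Many large datasets violate this requirement. Swiss tournaments pair players by current score, online games by current rating [5], and model leaderboards by current uncertainty [6]. Such rules leave the likelihood function unchanged, so one might expect them to be harmless. However, the BTL model constrains only the cycles of the observation graph. A matchmaker that has seen the outcomes along a path can decide whether to close that path into a cycle.

In this work, we determine how much a matchmaker can hide. If at most $m$ pairs are scheduled, then
$$\varepsilon_{\mathsf c}^2=(1+o(1))\,\frac{\log\min\{m/n,\;n^{2/3}\}}{2nk}.$$
For $m\le n^{5/3}$, the hidden squared violation, summed over all comparisons, is twice the cumulative error of a forecaster that learns the skills online. Beyond that point the threshold stops growing, because the matchmaker runs out of suitable opponents.

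### A. Related Literature

The closest works are [1] and [2], whose formulation we extend. The latter includes time-uniform error bounds, but its graph is fixed. Seshadri and Ugander [7] proved lower bounds for testing independence of irrelevant alternatives. Rastogi et al. [8] studied two-sample testing of comparison data, and Singh and Davidov [9] developed lack-of-fit tests for cardinal comparisons. In these works the design does not react to the outcomes. Tang, Wang, and Jin [10] tested the BTL model on matchmade game records against low-dimensional enlargements of it, and interpreted Elo ratings through online regret. They did not study minimax power. We are not aware of earlier bounds on the critical threshold for BTL testing under adaptive matchmaking.

Logarithmic costs of adaptivity are familiar in estimation [11], [12], and Lattimore [13] showed that they can be unavoidable in linear regression. Universal inference [14] gives tests that remain valid under sequential sampling. In panel data, feedback from outcomes to covariates can destroy identification [15].

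Our proofs use several established ideas. The test is prequential in the sense of Dawid [16], and its forecasts come from Vovk's aggregating algorithm [17]. Its analysis uses the method of mixtures [12], the Laplace approximation to a mixture [18], and an offset martingale process as in [19]. The lower bound starts from the classical fact that a persistent random success probability and a self-reinforcing process can produce the same observations [20]. It also uses the van Trees inequality [21] and a bound on isotonic regression of exchangeable data, whose sharp form is in [22].

### B. Main Contributions

1. We find the critical threshold under adaptive matchmaking, with its leading constant and its saturation at $m=n^{5/3}$ (Theorem 1).
2. We give a test that attains this threshold for every matchmaker, every skill vector in $\mathbb R^n$, and every alternative with entries in $[0,1]$ (Theorem 2). The test does not need to know the matchmaker.
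3. We prove matching lower bounds using only probabilities in $[1/3,2/3]$ (Theorem 3). For $m\le n^{3/2}$, they hold even when the matchmaker is known to the tester and has no knowledge of the true model.
4. We show that the same sparse graphs admit a polynomially smaller threshold when they are fixed in advance (Proposition 1). For bounded skills, we also give a polynomial-time test that is optimal up to a constant factor (Proposition 2).

### C. Outline

Section II describes the model. Section III states the decision rule and the main results. Sections IV and V prove the upper and lower bounds, and Section VI concludes. The two propositions are proved in the appendices.

### D. Notational Preliminaries

Let $[n]=\{1,\dots,n\}$ and $\sigma(x)=1/(1+e^{-x})$. Logarithms are natural. For an ordered pair $e=(i,j)$ and a vector $\theta$, we write $\theta_e=\theta_j-\theta_i$, and $e\ni i$ means that $i$ is an endpoint of $e$.

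The integer $k\ge2$ is fixed. The symbols $C,c$ denote positive constants that depend only on $k$ and may change from line to line. Numbered constants $c_1,c_2,c_3$ also depend only on $k$. We assume $m\le n^2$ without loss of generality, and put
$$d=\frac mn,\qquad d_*=\min\{d,n^{2/3}\},\qquad \lambda=\log\log d .$$
Throughout, $d$ exceeds a sufficiently large constant depending on $k$. Hence so does $n\ge d$.

## II. Formal Setup and Goal

We call a single comparison a *game*.

**Definition 1** (Pairwise Comparison and BTL Models). A *pairwise comparison model* is an array $P=(p_e)$ indexed by ordered pairs of distinct agents, where $p_{ij}\in[0,1]$ is the probability that $j$ wins an "$i$ vs. $j$" game. It is a *BTL model* if, for some $\theta\in\mathbb R^n$, we have $p_e=b_e(\theta)\triangleq\sigma(\theta_e)$ for all $e$.

As in [1], a general model need not satisfy $p_{ij}+p_{ji}=1$.

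**Definition 2** (Matchmaker). A *match* on an ordered pair $e$ consists of $k$ games. Given everything that precedes the match, their outcomes are independent $\mathsf{Bernoulli}(p_e)$ variables. A *matchmaker* $\mathsf A$ with budget $m$ schedules at most $m$ matches, one after another, on distinct ordered pairs. Its choice of the next pair, and its decision to stop, may depend on all earlier outcomes and on private randomness.

The tester sees the *record* $\mathcal Z$, which lists the scheduled pairs and their outcomes in order. We denote the random set of scheduled pairs by $\mathcal E$.

### A. Main Goal

Unscheduled pairs reveal nothing, so we follow [1] in testing the model on $\mathcal E$ only. The *separation distance* $\Delta$ is defined by
$$\Delta^2\triangleq\inf_{\theta\in\mathbb R^n}\sum_{e\in\mathcal E}\big(p_e-b_e(\theta)\big)^2 .$$
We want a rule that rarely rejects a BTL model and rarely accepts when $\Delta$ is large, regardless of the matchmaker.

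## III. Main Results and Discussion

### A. Minimax Formulation and Decision Rule

Define the *minimax risk* by
$$\mathcal R(\epsilon)\triangleq\inf_\Phi\Big\{\sup_{\theta,\mathsf A}\mathbb P_{\theta,\mathsf A}(\Phi=1)+\sup_{P,\mathsf A}\mathbb P_{P,\mathsf A}(\Phi=0,\ \Delta\ge n\epsilon)\Big\},$$
where $\Phi$ ranges over randomized $\{0,1\}$-valued functions of the record. The suprema are over a model and a matchmaker jointly, so the matchmaker may be tailored to the model. If $\mathsf A$ is restricted to play one fixed graph, this is the usual minimax risk for that graph. The *critical threshold* is
$$\varepsilon_{\mathsf c}\triangleq\inf\{\epsilon>0:\mathcal R(\epsilon)\le1/2\}.$$

**Theorem 1** (Critical Threshold under Adaptive Matchmaking). *For every $k\ge2$, there is a constant $C$ such that, whenever $C\le m/n\le n$,*
$$\Big|\,2nk\,\varepsilon_{\mathsf c}^2-\log\min\Big\{\frac mn,\;n^{2/3}\Big\}\Big|\le C\log\log\frac mn .$$

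This follows from Theorems 2 and 3 below. They also show that the risk falls from $1-o(1)$ to $o(1)$ across this window.

To describe the decision rule, index the games by $s$ in the order played. View the outcomes $Z$, the true probabilities $p$, and the BTL probabilities $b(\theta)$ as vectors indexed by games. With the Euclidean norm, $k\Delta^2=\inf_\theta\|p-b(\theta)\|^2$.

*1) A forest of split matches.* A match is *split* if each agent wins at least one game. We maintain a forest $\mathcal T$ on $[n]$, initially without edges. A match is *internal* if its two agents lie in the same tree when it is scheduled, and *external* otherwise. Each external match that splits is inserted into $\mathcal T$.

Let $\mathcal I$ be the set of internal matches. The subscripts "in" and "ex" restrict norms and inner products to games of internal and external matches. With $B\triangleq\log(kd)+2$ and the final forest, put
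$$\Theta\triangleq\Big\{\theta\in\mathbb R^n:\sum_{e\in\mathcal T}|\theta_e|\le nB\Big\}.$$

*2) Sequential forecasts.* For $x\in\mathbb R^{n-1}$, interpret $x_l$ as the skill difference along the $l$th edge inserted into $\mathcal T$. Summing along the tree path then gives a skill difference for each internal match. Applying $\sigma$ gives a win probability $b_s[x]$ for each game $s$ of that match. This probability is known before the match is played.

Let $\mu$ be the law on $\mathbb R^{n-1}$ whose coordinates are independent with density $e^{-|x|/B}/(2B)$. For an internal game $s$ and $z\in\{0,1\}$, set
$$G_s(z)\triangleq\int\exp\Big(-2(z-b_s[x])^2-2\sum_{\text{internal }s'<s}(Z_{s'}-b_{s'}[x])^2\Big)\,d\mu(x),$$
$$f_s\triangleq\frac12+\frac14\log\frac{G_s(1)}{G_s(0)}.$$
The ratio lies in $[e^{-2},e^2]$, so $f_s\in[0,1]$. For an external game, set $f_s\triangleq Z_s$.

*3) The statistic.* Let $W_e$ be the sum of the $k$ outcomes on $e$, and define
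$$V\triangleq\sum_{e\in\mathcal E}\frac{W_e(k-W_e)}{k-1},\qquad D_i(\theta)\triangleq\sum_{e\in\mathcal I:\,e\ni i}\sigma'(\theta_e),\qquad K(\theta)\triangleq\sum_{i=1}^n\log\big(1+D_i(\theta)\big).$$
Our statistic is
$$T\triangleq\inf_{\theta\in\Theta}J(\theta),\qquad J(\theta)\triangleq\|Z-b(\theta)\|^2-V+\|b(\theta)-f\|^2-\tfrac14K(\theta).\tag{1}$$
The first two terms form a lack-of-fit sum of squares, since $V$ estimates $\|Z-p\|^2$. The last two compare the distance between the fit and the forecasts with the forecasting error allowed under $\theta$.

### B. Upper Bound on Critical Threshold

**Theorem 2** (Upper Bound). *Let $\alpha\triangleq7\exp(-n\lambda^2/(2d))$. There are constants $c_1,c_2$ such that the rule $\Phi=\mathbb 1\{T>c_1n\lambda\}$ has the following properties for every matchmaker $\mathsf A$.*

1. *For every $\theta\in\mathbb R^n$, we have $\mathbb P_{\theta,\mathsf A}(\Phi=1)\le\alpha$.*
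2. *For every pairwise comparison model $P$,*
$$\mathbb P_{P,\mathsf A}\Big(\Phi=0,\ \ \Delta^2\ge\frac n{2k}\log d_*+c_2n\lambda\Big)\le\alpha .$$

The proof is in Section IV. Since $d\le n$, we have $\alpha\le7e^{-\lambda^2/2}\to0$, which gives the upper bound in Theorem 1. A matchmaker may stop at the first rejection, so the type I bound also holds when the test is repeated after every match.

The constant has the following informal explanation. Learning $n$ skills from about $d$ matches each costs a cumulative squared forecasting error of about $\frac n4\log d$. A valid test must tolerate this squared distance between $p$ and $f$, and also between $f$ and the BTL class. The triangle inequality would then give $k\Delta^2\le(1+o(1))\,n\log d$. The joint minimization in (1) improves this to the sum $\frac n2\log d$ of the two squared distances.

The exponent $2/3$ arises because $P$ is fixed before play starts. To hide the full amount, the matchmaker needs about $d$ opponents whose win probabilities against a given agent lie in a window of width $d^{-1/2}$. The outcomes decide which of the roughly $\sqrt d$ windows is needed. Having enough opponents in every window requires $d^{3/2}\lesssim n$.

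### C. Lower Bound on Critical Threshold

**Theorem 3** (Lower Bounds). *There is a constant $c_3$ for which the following hold. All priors below are supported on models with entries in $[1/3,2/3]$ that satisfy $p_{ij}+p_{ji}=1$.*

1. *(Known matchmaker.) There are a deterministic matchmaker, a prior on BTL models, and a prior on pairwise comparison models such that the record has the same law under both priors. Under the second prior, with probability at least $1-1/n$,*
$$\Delta^2\ge\frac n{2k}\log\min\{d,n^{1/2}\}-c_3n\lambda .$$
2. *(Informed matchmaker.) There are a prior on BTL models with a nonadaptive random schedule, and a prior on models $P$ with matchmakers $\mathsf A_P$, whose records are within $1/n$ in total variation. Under the second prior, with probability at least $1-2/n$,*
$$\Delta^2\ge\frac n{2k}\log d_*-c_3n\lambda .$$

The proof is in Section V. Part 2 gives $\mathcal R(\epsilon)\ge1-3/n$ whenever $n^2\epsilon^2\le\frac n{2k}\log d_*-c_3n\lambda$. This is the lower bound in Theorem 1.

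In part 1, an agent's next opponent depends only on how many matches that agent has played and how many games it has won. Publishing the scheduling rule therefore does not improve the worst-case leading constant when $d\le n^{1/2}$. In part 2, the schedule is statistically indistinguishable from one drawn before any game is played.

Both proofs also bound the distance to the larger class of strongly stochastically transitive models. Thus the hidden violation cannot be removed by replacing $\sigma$ with another link function.

If both orders of every scheduled pair must be played, as in [1], apply Theorem 3 with $(2k,m/2)$ in place of $(k,m)$ and divide each match between the two orders. This doubles $\Delta^2$ and gives the same leading term.

### D. Fixed Graphs and Efficient Testing

For fixed $d$, Theorem 3 hides a mean squared violation of about $(\log d)/(2kd)$ per scheduled pair, however large the population is. The next result shows that this is caused by adaptivity and not by the shape of the graph.

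**Proposition 1** (The Same Graph Fixed in Advance). *Fix a sufficiently large integer $d$, and let $n$ be a sufficiently large multiple of $d^3$. After increasing $c_3$, the matchmaker in part 1 of Theorem 3 can be chosen so that every graph it can produce has the following property. If that graph is fixed in advance, then some test with risk at most $1/2$ separates all BTL models from all models with entries in $[1/3,2/3]$ and $\Delta^2\ge C_d\sqrt n$, where $C_d$ depends only on $d$.*

We do not know how to compute (1) in polynomial time. For bounded skills, the optimal order can be attained efficiently.

**Proposition 2** (Efficient Test). *Fix $h>0$. There is a polynomial-time rule with the following properties for every matchmaker. It rejects each BTL model with $\|\theta\|_\infty\le h$ with probability at most $1/10+\alpha$. For every $P$, the probability that it accepts while $\Delta^2\ge C_{h,k}\,n\log d_*$ is at most $\alpha$.*

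## IV. Proof of Upper Bound

### A. Preliminaries

Put $\xi\triangleq Z-p$. We include the matchmaker's private randomness in the initial $\sigma$-field, and set all martingale increments to zero after it stops. We use Hoeffding's lemma in the form
$$\mathbb E\exp\big(4u(z-q)-2u^2\big)\le1\qquad\text{for }z\sim\mathsf{Bernoulli}(q),\ u\in\mathbb R.\tag{2}$$

The four lemmata below are proved in Section IV-C. The first shows, among other things, that external matches carry little noise. This is why no dynamic range assumption is needed.

**Lemma 1** (Noise Bounds). *With probability at least $1-4e^{-n\lambda^2/(2d)}-e^{-n}$,*
$$\big|\|\xi\|^2-V\big|\le kn\lambda,\qquad|\langle\xi,p-f\rangle_{\rm in}|\le kn\lambda,\qquad\|\xi\|_{\rm ex}^2\le4kn.\tag{3}$$
*If $P$ is a BTL model with skills $\theta$, then $\theta\in\Theta$ with probability at least $1-e^{-n}$.*

**Lemma 2** (Aggregation, cf. [17]). *For every record,*
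$$\int\exp\big(-2\|Z-b[x]\|_{\rm in}^2\big)\,d\mu(x)\le\exp\big(-2\|Z-f\|_{\rm in}^2\big).$$

We also need mixtures in which the skills on a set $U\subseteq[n]$ are specified in advance. Go through the edges of $\mathcal T$ in order of insertion. Discard each edge that would close a cycle with the retained edges if $U$ were contracted to one vertex. Call the retained list $\mathcal T_U$.

For $(y,x)\in\mathbb R^U\times\mathbb R^{n-1}$, assign the skills $y$ to $U$ and the difference $x_l$ to the $l$th edge of $\mathcal T_U$. These assignments are consistent. They determine the skill difference of each internal match $e$ before it is played. Let $b_e[y,x]$ be the resulting win probability. For $U=\emptyset$, this is the earlier definition.

**Lemma 3** (Lower Bound on Mixtures). *Fix a record, a set $U\subseteq[n]$, and a probability density $\varphi$ on $\mathbb R^U$. For $e\in\mathcal I$, let $h_e$ be a polynomial with $|h_e'|,|h_e''|\le8k$ on $[0,1]$. Let $\theta\in\Theta$ and $0<r_i\le(1+D_i(\theta))^{-1/2}$ for $i\in[n]$. Then*
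$$\sum_{e\in\mathcal I}h_e(b_e(\theta))\le\log\iint\exp\Big(\sum_{e\in\mathcal I}h_e(b_e[y,x])\Big)\varphi(y)\,dy\,d\mu(x)+\sum_{i=1}^n\log\frac1{r_i}+\log\frac1{\varphi_*}+Cn\lambda .$$
*Here $\varphi_*$ is the infimum of $\varphi$ on $\prod_{i\in U}[\theta_i-r_i,\theta_i+r_i]$, and $\varphi=\varphi_*=1$ if $U=\emptyset$.*

The last lemma limits how strongly a fitted model can correlate with the noise. Define
$$\Psi(\theta)\triangleq2\langle\xi,b(\theta)-f\rangle_{\rm in}-\|b(\theta)-f\|_{\rm in}^2 .$$

**Lemma 4** (Uniform Offset Bounds). *For every $P$ and every matchmaker, with probability at least $1-2e^{-n}$, all $\theta\in\Theta$ satisfy*
$$\Psi(\theta)+\tfrac14K(\theta)\le\frac n2\log d+Cn\lambda\tag{4}$$
*and, if $d>n^{2/3}$, also*
$$\Psi(\theta)+\tfrac14K(\theta)\le\frac n3\log n+\frac n4\log\Big(1+\frac{2\|p-b(\theta)\|^2}n\Big)+Cn\lambda .\tag{5}$$

### B. Proof of Theorem 2

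Since $\lambda^2\le2d$, the events used in each part below fail with total probability at most $\alpha$.

**Part 1.** Let $p=b(\theta)$. Assume that (3) holds and that $\theta\in\Theta$. Apply Lemma 3 with $U=\emptyset$, $r_i=(1+D_i(\theta))^{-1/2}$, and $h_e(z)=-2\sum_s(Z_s-z)^2$, where $s$ ranges over the games on $e$. Together with Lemma 2, this gives
$$\|Z-f\|_{\rm in}^2-\|\xi\|_{\rm in}^2\le\tfrac14K(\theta)+Cn\lambda .$$
Since $f=Z$ on external games,
$$\|p-f\|^2=\|Z-f\|_{\rm in}^2-\|\xi\|_{\rm in}^2-2\langle\xi,p-f\rangle_{\rm in}+\|\xi\|_{\rm ex}^2\le\tfrac14K(\theta)+Cn\lambda .$$
Hence
$$T\le J(\theta)=\|\xi\|^2-V+\|p-f\|^2-\tfrac14K(\theta)\le Cn\lambda .$$
We take $c_1$ to be this last constant.

**Part 2.** Assume (3) and the conclusions of Lemma 4. Fix $\theta\in\Theta$, and write $b=b(\theta)$ and $u=b-f$. Expanding the square gives
$$\|Z-b\|^2+\|u\|^2=\|p-b\|^2+\|\xi\|^2+2\langle\xi,p-f\rangle-\big(2\langle\xi,u\rangle-\|u\|^2\big).$$
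On external games, $p_s-f_s=-\xi_s$ and $2\xi_su_s-u_s^2\le\xi_s^2$. Therefore (3) implies
$$\|p-b(\theta)\|^2\le J(\theta)+\Psi(\theta)+\tfrac14K(\theta)+Cn\lambda .\tag{6}$$

Suppose that $\Phi=0$, and choose $\theta\in\Theta$ with $J(\theta)\le2c_1n\lambda$. By (4) and (6),
$$k\Delta^2\le\|p-b(\theta)\|^2\le\frac n2\log d+Cn\lambda .\tag{7}$$
This suffices when $d\le n^{2/3}$.

If $d>n^{2/3}$, then $\log\log n\le2\lambda$. By (7), the middle term on the right of (5) is at most $Cn\lambda$. Combining (5) and (6) now gives
$$k\Delta^2\le\frac n3\log n+Cn\lambda=\frac n2\log d_*+Cn\lambda .$$
A sufficiently large $c_2$ completes the proof. ∎

### C. Proofs of Lemmata

*1) Proof of Lemma 1.* Given the past, $W_e(k-W_e)/(k-1)$ has mean $kp_e(1-p_e)$. On internal games, $f_s$ is determined before $Z_s$ is drawn. Thus $\|\xi\|^2-V$ and $\langle\xi,p-f\rangle_{\rm in}$ are sums of at most $m$ martingale differences, one per match, each bounded by $k$. By Azuma's inequality, each exceeds $kn\lambda$ in absolute value with probability at most $2e^{-n\lambda^2/(2d)}$.

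For a match on $e$, let $X_e\in[0,1]$ be the average of $\xi_s^2$ over its games. Let $I_e$ indicate that it splits, and put $v=p_e(1-p_e)$. Given the past, $X_e$ has mean $v$. Considering only the first two games shows that $I_e$ has mean at least $2v$. Hence
$$\mathbb E\exp(X_e)\le1+1.72\,v,\qquad\mathbb E\exp(-2I_e)\le1-1.72\,v .$$
The Cauchy-Schwarz inequality gives $\mathbb E\exp(X_e/2-I_e)\le1$. The product of these variables over external matches therefore has mean at most $1$. At most $n-1$ external matches split. By Markov's inequality, $\|\xi\|_{\rm ex}^2/(2k)\le2n$ with probability at least $1-e^{-n}$.

Under a BTL model, a match on $e$ splits with probability at most $k\min\{p_e,1-p_e\}\le k\exp(-|\theta_e|)$. So, given the past,
$$\mathbb E\exp\big(I_e(|\theta_e|-\log(kd))\big)\le1+1/d .$$
The product over external matches has mean at most $(1+1/d)^m\le e^n$. By Markov's inequality, $\sum_{e\in\mathcal T}|\theta_e|\le n\log(kd)+2n=nB$ with probability at least $1-e^{-n}$. ∎

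*2) Proof of Lemma 2.* Let $G_s^-$ be the integral defining $G_s(z)$ with the term in $z$ omitted. By the definition of $f_s$, the quantity $\exp(2(z-f_s)^2)\,G_s(z)/G_s^-$ takes the same value at $z=0$ and $z=1$. Also,
$$2(z-f_s)^2-2(z-b)^2=4(b-f_s)(z-f_s)-2(b-f_s)^2 .$$
Averaging over $z\sim\mathsf{Bernoulli}(f_s)$ and using (2) shows that this common value is at most $1$. Set $z=Z_s$ and multiply over the internal games. The ratios $G_s(Z_s)/G_s^-$ telescope to the integral in the lemma. ∎

*3) Proof of Lemma 3.* Write $H(\theta)=\sum_{e\in\mathcal I}h_e(b_e(\theta))$. Choose a root in each tree of $\mathcal T$ that avoids $U$. Let $\zeta_i=0$ at the roots. For the other vertices, let $\zeta_i$ be independent and uniform on $[-r_i,r_i]$.

We have $|\sigma''|\le\sigma'\le1/4$, and hence $\sigma'(t+t')\le\exp(|t'|)\,\sigma'(t)$. It follows that $|(h_e\circ\sigma)''|\le C\sigma'(\theta_e)$ on $[\theta_e-2,\theta_e+2]$. Since $\mathbb E\zeta=0$, Taylor's theorem gives
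$$\mathbb EH(\theta+\zeta)\ge H(\theta)-C\sum_{e=(i,j)\in\mathcal I}\sigma'(\theta_e)(r_i^2+r_j^2)=H(\theta)-C\sum_iD_i(\theta)r_i^2\ge H(\theta)-Cn .\tag{8}$$

Consider the linear map from the non-root coordinates of $\zeta$ to $\big((\zeta_i)_{i\in U},(\zeta_e)_{e\in\mathcal T_U}\big)$. Order the vertices outward from $U$ and from the roots along $\mathcal T_U$. In this order the map is triangular with diagonal entries $\pm1$, so it preserves volume.

Restrict the integral in the lemma to the points $(y,x)$ that correspond to some $\theta+\zeta$. The unused coordinates of $x$ integrate to one. On this set, the density of the used coordinates of $x$ is at least
$$(2B)^{-n}\exp\Big(-\frac{nB+2n}B\Big)\ge\exp(-Cn\lambda).$$
The integral is therefore at least
$$\Big(\prod_{i=1}^nr_i\Big)\,\varphi_*\,\exp(-Cn\lambda)\;\mathbb E\exp H(\theta+\zeta).$$
Jensen's inequality and (8) finish the proof. ∎

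*4) Proof of Lemma 4.* Take $h_e(z)=\sum_s[4\xi_s(z-f_s)-2(z-f_s)^2]$, summed over the games on $e$. Then $\sum_{e\in\mathcal I}h_e(b_e(\theta))=2\Psi(\theta)$.

Fix $U$ and $\varphi$ in advance, possibly depending on $P$. For each $(y,x)$, the difference $b_e[y,x]-f_s$ is determined before game $s$ is played. By (2) and Tonelli's theorem, the integral in Lemma 3 has expectation at most $1$.

**Proof of (4).** Take $U=\emptyset$. With probability at least $1-e^{-n}$, the integral is at most $e^n$. Lemma 3 with $r_i=(1+D_i(\theta))^{-1/2}$ then gives $2\Psi(\theta)\le\frac12K(\theta)+Cn\lambda$ for all $\theta\in\Theta$. Since $\sum_iD_i(\theta)\le m/2$, concavity gives $K(\theta)\le n\log(1+d/2)\le n\log d$. This proves (4).

**Proof of (5).** Assume $d>n^{2/3}$, so that $\log\log n\le2\lambda$. We use priors that guess the skill of an agent from one entry of $P$ joining it to a small set of landmarks.

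*Step 1: The priors.* Put $\ell_e=\sigma^{-1}(p_e)$ if $0<p_e<1$, and $\ell_e=0$ otherwise. Let
$$g(t)=\frac{\mathbb 1\{|t|\le3\}}{2\log(1+3n)\,(|t|+1/n)},$$
which is a probability density. Consider disjoint sets $\Lambda,S\subseteq[n]$ with $\Lambda\ne\emptyset$. Let $E(i,\Lambda)$ be the set of ordered pairs that join $i$ to a vertex of $\Lambda$, in either order. On $U=\Lambda\cup S$, define the density
$$\varphi(y)=\prod_{j\in\Lambda}\frac{\mathbb 1\{|y_j|\le nB+1\}}{2nB+2}\ \prod_{i\in S}\Big(\frac1{2|\Lambda|}\sum_{e\in E(i,\Lambda)}g(y_e-\ell_e)\Big).\tag{9}$$
There are at most $3^n$ choices of $(\Lambda,S)$. With probability at least $1-e^{-n}$, all the corresponding integrals are at most $e^{3n}$. We work on this event, so $\Lambda$ and $S$ may now depend on the record and on $\theta$.

*Step 2: Heavy agents and good matches.* Fix $\theta\in\Theta$, and abbreviate
$$D_i=D_i(\theta),\qquad\omega_e=\sigma'(\theta_e),\qquad R_i=1+\sum_{e\in\mathcal I:\,e\ni i}(p_e-b_e(\theta))^2 .$$
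By concavity, $\sum_i\log R_i\le n\log(1+2\|p-b(\theta)\|^2/n)$. It therefore suffices to show that
$$2\Psi(\theta)+\tfrac12K(\theta)\le\tfrac23n\log n+\tfrac12\sum_i\log R_i+Cn\lambda .\tag{10}$$
Both sides of (10), and membership in $\Theta$, are unchanged when $\theta$ is shifted by a constant on a tree of $\mathcal T$. We may thus assume that $\|\theta\|_\infty\le nB$.

Call $i$ *heavy* if $D_i^3\ge64n^2R_i$. For such $i$, we have $D_i\ge4n^{2/3}$ and
$$\rho_i\triangleq\sqrt{R_i/D_i}\le\frac{D_i}{8n}.$$
Let $\Gamma_i$ be the set of internal matches $e\ni i$ that satisfy
$$\omega_e\ge\frac{D_i}{4n}\qquad\text{and}\qquad|p_e-b_e(\theta)|\le\rho_i .$$
There are fewer than $2n$ matches at $i$, so those failing the first condition have total weight $\sum\omega_e\le D_i/2$. At most $R_i/\rho_i^2=D_i$ matches fail the second, and their total weight is at most $D_i/4$. Hence
$$\sum_{e\in\Gamma_i}\omega_e\ge D_i/4 .\tag{11}$$

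For $e\in\Gamma_i$, we have $\rho_i\le\omega_e/2$. The function $q(1-q)$ is $1$-Lipschitz and equals $\omega_e$ at $b_e(\theta)$. It is therefore at least $\omega_e/2$ between $b_e(\theta)$ and $p_e$. Since the derivative of $\sigma^{-1}$ is $1/(q(1-q))$, we obtain
$$|\theta_e-\ell_e|\le2\rho_i/\omega_e\le1 .\tag{12}$$

*Step 3: Choice of landmarks.* Include each agent in $\Lambda$ independently with probability $n^{-1/2}$. For a heavy $i$, the total weight of $\Gamma_i\cap E(i,\Lambda)$ is a sum of independent $[0,1]$-valued variables, one per opponent. By (11), its mean is at least $D_i/(4\sqrt n)\ge n^{1/6}$. By the Chernoff bound and a union bound, there is a set $\Lambda$ with $1\le|\Lambda|\le2\sqrt n$ such that
$$\sum_{e\in\Gamma_i\cap E(i,\Lambda)}\omega_e\ge\frac{D_i}{8\sqrt n}\qquad\text{for every heavy }i.\tag{13}$$
Let $S$ be the set of heavy agents outside $\Lambda$. Take $r_j=1/n$ for $j\in\Lambda$, which is admissible because $D_j\le n/2$. Take $r_i=(1+D_i)^{-1/2}$ for all other agents.

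*Step 4: Prior mass.* Let $y$ lie in the box of Lemma 3. Let $i\in S$ and $e\in\Gamma_i\cap E(i,\Lambda)$. Both $r_i$ and $1/n$ are at most $\min\{1,\rho_i\}$. So (12) gives $|y_e-\ell_e|\le3$ and
$$|y_e-\ell_e|+\frac1n\le\frac{2\rho_i}{\omega_e}+3\rho_i\le\frac{3\rho_i}{\omega_e}.$$
Thus $g(y_e-\ell_e)\ge c\,\omega_e/(\rho_i\log n)$. By (13), the factor of (9) indexed by $i$, multiplied by $r_i$, is at least
$$\frac{c\,r_iD_i}{n\rho_i\log n}\ge\frac{c\,D_i}{n\sqrt{R_i}\,\log n}.$$

Now apply Lemma 3 and add $\frac12K(\theta)=\sum_i\frac12\log(1+D_i)$ to both sides. Apart from $Cn\lambda$, the right side is a sum of contributions from three kinds of agents.

- Each landmark contributes at most $C\log n$, so all landmarks together contribute at most $Cn$.
- An agent $i\in S$ contributes at most
$$\log\frac n{D_i}+\tfrac12\log R_i+\tfrac12\log(1+D_i)+C\lambda\le\tfrac23\log n+\tfrac12\log R_i+C\lambda,$$
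because $D_i\ge n^{2/3}$.
- Every other agent is not heavy, and contributes $\log(1+D_i)\le\frac23\log n+\frac13\log R_i+C$.

Summing these bounds proves (10). ∎

## V. Proof of Lower Bound

Let $\kappa=1/2$ for part 1 of Theorem 3, and $\kappa=2/3$ for part 2. Put
$$a=\Big\lfloor\frac n{\log^4n}\Big\rfloor,\qquad L=\Big\lfloor\min\Big\{d,\frac{n^\kappa}{\log^4n}\Big\}\Big\rfloor,\qquad\gamma=\frac1{\sqrt{\log L}} .$$
If the minimum defining $L$ is not $d$, then $d\ge n^{1/3}$ and $\log\log n\le2\lambda$. In either case,
$$\log L\ge\log\min\{d,n^\kappa\}-C\lambda .\tag{14}$$

Designate $a$ agents as *anchors* and the rest as *contestants*. Each contestant $i$ in turn plays $L$ matches against distinct anchors $j$. The matches are on the pairs $(j,i)$, so $i$ wins each game with probability $p_{ji}$. This uses at most $m$ matches.

Let $\nu$ be the density
$$\nu(q)=\frac1\gamma\cos^2\Big(\frac{\pi(q-1/2)}{2\gamma}\Big),\qquad|q-1/2|\le\gamma .$$
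In the *null prior*, every anchor has skill $0$. Contestant $i$ has skill $\sigma^{-1}(q^{(i)})$, where the $q^{(i)}$ are independent with density $\nu$. Since $\gamma$ is small, all entries of this BTL model lie in $[1/3,2/3]$.

### A. Posterior Resampling

Let $\nu_{t,w}(q)\propto\nu(q)\,q^w(1-q)^{kt-w}$ be the posterior density after $w$ wins in $t$ matches. Number the matches of one contestant $0,\dots,L-1$, and let $w_t$ be the number of games it has won before match $t$. We compare two experiments.

- In the *constant experiment*, one draws $q\sim\nu$ and uses it as the win probability in every match.
- In the *resampled experiment*, match $t$ uses a fresh win probability $q_t\sim\nu_{t,w_t}$.

**Lemma 5** (Posterior Resampling). *For each $t$, the joint law of $q_t$ and the outcomes of matches $0,\dots,t$ in the resampled experiment equals that of $q$ and those outcomes in the constant experiment. Moreover, if $\bar q$ is the average of the $q_t$, then $Y\triangleq\sum_t(q_t-\bar q)^2$ satisfies*
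$$\mathbb EY\ge\frac{\log L}{2k}-C\lambda,\qquad\mathbb EY^2\le C\log^2L .$$

*Proof.* In both experiments, the current win probability has conditional law $\nu_{t,w_t}$ given the earlier outcomes. The first claim follows by induction on $t$.

Let $M_t$ be the mean of $\nu_{t,w_t}$. Let $v_t=\mathbb Eq^2-\mathbb EM_t^2$, which is the Bayes risk for estimating $q$ from $t$ matches. Let $\mathcal F_t$ be generated by the win probabilities and outcomes before match $t$.

We have $\mathbb E[q_t\mid\mathcal F_t]=M_t$. By Bayes' rule, the mean of $q_t$ given $\mathcal F_t$ and the outcomes of match $t$ is $M_{t+1}$. Thus $(M_t)$ is an $(\mathcal F_t)$-martingale. For $s<t$, it follows that
$$\mathbb E[q_sq_t]=\mathbb E[q_sM_{s+1}]=\mathbb EM_{s+1}^2 .$$
Each $q_t$ has law $\nu$, so $\mathbb E(q_t-q_s)^2=2v_{s+1}$. Since $Y=L^{-1}\sum_{s<t}(q_t-q_s)^2$,
$$\mathbb EY=2\sum_{s=1}^{L-1}\Big(1-\frac sL\Big)v_s .\tag{15}$$

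The van Trees inequality [21] applies to an absolutely continuous prior density that vanishes at the ends of its interval. It bounds the Bayes risk below by $1/(\bar I+I_\nu)$, where $\bar I$ is the prior mean of the Fisher information of the data and $I_\nu=\int\nu'^2/\nu$. Here $\bar I\le4ks/(1-4\gamma^2)$ and $I_\nu=\pi^2/\gamma^2$. Hence
$$v_s\ge\frac{1-4/\log L}{4ks+\pi^2\log L}.$$
Substituting into (15) gives $\mathbb EY\ge(\log L)/(2k)-C\log\log L$, and $\log\log L\le\lambda$.

For the second moment, let $\hat q_t=w_t/(kt)$, and let $\|\cdot\|_{L^r}$ denote moment norms. In the constant experiment, $\|\hat q_t-q\|_{L^4}\le C/\sqrt t$. By the first claim, in the resampled experiment,
$$\|q_t-\hat q_L\|_{L^4}\le\|q_t-\hat q_{t+1}\|_{L^4}+\|\hat q_{t+1}-\hat q_L\|_{L^4}\le\frac C{\sqrt{t+1}} .$$
Since $Y\le\sum_t(q_t-\hat q_L)^2$, Minkowski's inequality gives $\|Y\|_{L^2}\le C\log L$. ∎

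### B. Separation from the BTL Class

In the *ideal alternative*, the contestants run independent resampled experiments. Each meets a uniformly random sequence of $L$ distinct anchors, independently of everything else. We show that refitting the anchors' skills explains almost none of the variation $Y$.

**Lemma 6** (Separation). *In the ideal alternative, with probability at least $1-1/n$,*
$$\Delta^2\ge\frac n{2k}\log L-Cn\lambda .$$

*Proof.* Fix a total order $\prec$ on the anchors. List the $L$ win probabilities of contestant $i$ in the $\prec$-order of its opponents. Let $X_i^\prec$ be the squared distance from this list to the cone of nondecreasing vectors.

In a BTL model, listing the anchors from strongest to weakest makes every contestant's win probabilities nondecreasing. The same is true in any strongly stochastically transitive model. Hence
$$\Delta^2\ge\min_\prec\sum_iX_i^\prec .\tag{16}$$

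Fix $i$ and $\prec$, and condition on $q_0,\dots,q_{L-1}$. The centered list $x\in\mathbb R^L$ is a uniformly random permutation of $(q_t-\bar q)_t$. If $\hat x$ is its projection onto the cone, then $X_i^\prec=Y-\|\hat x\|^2$.

Write $\bar x_{[u,v]}$ for the average of $x_u,\dots,x_v$. The max-min formula for isotonic regression [23] states that $\hat x_j=\max_{u\le j}\min_{v\ge j}\bar x_{[u,v]}$. Therefore
$$\min_{v\ge j}\bar x_{[1,v]}\le\hat x_j\le\max_{u\le j}\bar x_{[u,L]} .$$
Running averages of an exchangeable sequence form a reverse martingale. An average of $j$ of these entries has second moment at most $Y/(Lj)$. Doob's inequality thus gives
$$\mathbb E\big[\|\hat x\|^2\,\big|\,q_0,\dots,q_{L-1}\big]\le\frac{4Y}L\sum_{j=1}^L\Big(\frac1j+\frac1{L-j+1}\Big)\le\frac{8(1+\log L)}L\,Y .$$
By Lemma 5, we obtain $\mathbb EX_i^\prec\ge(\log L)/(2k)-C\lambda$ and $\mathbb E(X_i^\prec)^2\le C\log^2n$.

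For fixed $\prec$, the variables $X_i^\prec$ are independent and nonnegative. The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives the lower tail bound
$$\mathbb P\Big(\sum_iX_i^\prec\le\sum_i\mathbb EX_i^\prec-n\Big)\le\exp\Big(-\frac{n^2}{2\sum_i\mathbb E(X_i^\prec)^2}\Big)\le\exp\Big(-\frac{cn}{\log^2n}\Big).$$
There are $a!\le\exp(n/\log^3n)$ orders. A union bound, together with (16) and $a\log L\le n$, proves the lemma. ∎

### C. Proof of Theorem 3

It remains to realize the ideal alternative with a model $P$ that is drawn before play begins. We specify entries $p_{ji}$ with $j$ an anchor and $i$ a contestant. We set $p_{ij}=1-p_{ji}$, and give all unspecified entries the value $1/2$.

**Part 1.** There are at most $kL^2\le a$ states $(t,w)$ with $0\le t<L$ and $0\le w\le kt$. Give each contestant $i$ an injective table $\tau_i$ from states to anchors. In state $(t,w)$, the matchmaker pairs $i$ with $\tau_i(t,w)$. In the alternative prior, draw
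$$p_{\tau_i(t,w),\,i}\sim\nu_{t,w}$$
independently for every contestant and every state.

No state is visited twice, so each contestant follows the resampled experiment. Under the null prior, each follows the constant experiment. The opponents are the same function of the outcomes in both cases. By Lemma 5, the two laws of the record coincide for every choice of tables.

Now draw the tables independently and uniformly. The joint law of the win probabilities used and the outcomes does not depend on the tables. Given these quantities, the opponents of each contestant therefore form a uniformly random sequence of distinct anchors. This is exactly the ideal alternative.

The failure probability in Lemma 6 is at most $1/n$ on average over the tables, so it is at most $1/n$ for some fixed tables. Fix those tables and apply (14).

**Part 2.** Under the null prior, give each contestant an independent, uniformly random sequence of $L$ distinct anchors. By Lemma 5, the record has the same law as in the ideal alternative.

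Under the alternative prior, let all the $p_{ji}$ be independent and uniform on $[1/3,2/3]$. The matchmaker will select opponents by rejection sampling, for which we need a bound on the posterior density.

Put $\eta=(L\log n)^{-1/2}\le\gamma/2$. Suppose that $\nu(q)>0$ and
$$|w-ktq|\le\sqrt{2kL\log n}.\tag{17}$$
Consider the interval of length $\eta$ that starts at $q$ and points toward $1/2$. On this interval, $\nu\ge\nu(q)/2$. The derivative of the log-likelihood at $z$ is $(w-ktz)/(z(1-z))$, which is at most $C/\eta$ in absolute value there. So $\nu_{t,w}\ge c\,\nu_{t,w}(q)$ throughout the interval. Since $\nu_{t,w}$ integrates to one,
$$\nu_{t,w}(q)\le A\triangleq C\sqrt{L\log n}.$$
Let $\delta_{t,w}=\int(\nu_{t,w}-A)_+$. By Lemma 5 and Hoeffding's inequality, $(q_t,w_t)$ violates (17) with probability at most $2n^{-4}$. Hence $\mathbb E\delta_{t,w_t}\le2n^{-4}$ in the ideal alternative.

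For each contestant $i$, the matchmaker privately draws a uniform ordering of the anchors. It cuts out $L$ disjoint blocks of length $\lfloor a/L\rfloor$. For match $t$, it scans block $t$ and accepts anchor $j$ with probability
$$\min\{1,\ \nu_{t,w_t}(p_{ji})/A\}.$$
It schedules the first accepted anchor, or the last anchor in the block if none is accepted.

In state $(t,w)$, an accepted value has density proportional to $\min\{\nu_{t,w},A\}$. This is within $\delta_{t,w}$ of $\nu_{t,w}$ in total variation. If $\delta_{t,w}\le1/2$, each candidate is accepted with probability $3(1-\delta_{t,w})/A\ge1/A$. Since $L\le n^{2/3}/\log^4n$, the probability that none is accepted is then at most
$$\exp\big(-\lfloor a/L\rfloor/A\big)\le\exp(-c\log^{3/2}n)\le n^{-4}.$$
In every state, the law of the selected value is therefore within $2\delta_{t,w}+n^{-4}$ of $\nu_{t,w}$. Coupling one match at a time, the selected values and outcomes agree with those of the ideal alternative except with probability at most $5mn^{-4}\le1/n$.

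Finally, the entries of $P$ read in scanning order are independent of the ordering itself. The selected positions depend only on those entries, the acceptance coins, and the outcomes. Hence the selected anchors form independent uniform sequences of distinct anchors, independent of the selected values and outcomes.

The joint law of the record and the win probabilities on $\mathcal E$ is thus within $1/n$ of the ideal alternative. Lemma 6 and (14) complete the proof. ∎

## VI. Conclusion

We determined the critical threshold for testing the BTL model when the observation graph is built from earlier outcomes. Its leading constant is twice the cost of forecasting the games online, and its growth stops at $n^{2/3}$ matches per agent. The optimal test requires no regularity of the graph or of the win probabilities. The lower bound shows that, under matchmaking, adding agents without adding matches per agent need not make any smaller average violation detectable.

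Three questions remain open. We do not know whether the leading constant can be attained in polynomial time. For a known matchmaker and $m>n^{3/2}$, our bounds on the worst-case squared threshold can differ by a factor of up to $4/3$. Finally, our results concern the worst matchmaker, and the thresholds of particular rules, such as pairing by Elo rating, are still unknown.

## Appendix A: Proof of Proposition 1

Divide the agents into leagues of size $n_0=d^3$. Apply part 1 of Theorem 3 independently in each league, with budget $dn_0$. The two laws of the record still coincide.

Each league contributes at least $\frac{n_0}{2k}\log d-c_3n_0\lambda$ to $\Delta^2$ with probability at least $1-d^{-3}$. For large $n$, Hoeffding's inequality shows that all but a fraction $1/d$ of the leagues do so, with probability at least $1-1/n$. This gives the stated separation with $c_3+1$ in place of $c_3$.

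Now fix in advance any graph whose components lie within leagues, and choose a spanning forest. For each other edge $e$, orient its fundamental cycle. For an edge $e'$ of that cycle, let $\tilde p_{e'}$ be $p_{e'}$ or $1-p_{e'}$ according to its orientation. Following Kolmogorov's loop criterion, define
$$Q_e(P)=\prod_{e'}\tilde p_{e'}-\prod_{e'}(1-\tilde p_{e'}).$$
This vanishes for every BTL model.

If $P$ has entries in $[1/3,2/3]$, choose $\theta$ to fit the forest edges exactly. Then $Q_e$ is affine in $p_e$, has slope at least $3^{-n_0}$ in absolute value, and vanishes at $p_e=b_e(\theta)$. Hence $\sum_eQ_e(P)^2\ge9^{-n_0}\Delta^2$.

Let $Z^{(1)}$ and $Z^{(2)}$ be the arrays of first and second outcomes of the matches. Since $Q_e$ is multilinear, $\sum_eQ_e(Z^{(1)})Q_e(Z^{(2)})$ is an unbiased estimator of $\sum_eQ_e(P)^2$. The leagues contribute independent bounded terms, so its variance is $O_d(n)$. Chebyshev's inequality finishes the proof. ∎

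## Appendix B: Proof of Proposition 2

We use an online Newton update, as in [24]. For a game $s$ on $e$, let $x_s\in\mathbb R^n$ satisfy $x_s^{\mathrm T}\theta=\theta_e$. Put $A_s=I+\sum_{s'\le s}x_{s'}x_{s'}^{\mathrm T}$ and $\beta=1/\sigma'(2h)$.

Start from $\theta^1=0$, and forecast $f_s=\sigma(x_s^{\mathrm T}\theta^s)$ in every game. Let $\theta^{s+1}$ be the projection of
$$\theta^s+\beta(Z_s-f_s)A_s^{-1}x_s$$
onto $[-h,h]^n$ in the norm defined by $A_s$. Put $N=nh^2+\beta^2n\log(1+2kd)$. The rule accepts if and only if
$$\min_{\theta'\in\mathbb R^n}\sum_s\big(x_s^{\mathrm T}(\theta^s-\theta')\big)^2\le10N\qquad\text{and}\qquad\|Z-f\|^2-V\le10N+3kn\lambda .$$
It solves one convex quadratic program per game and one least squares problem.

The Azuma bounds in Lemma 1 apply to these forecasts over all games. They show that $\|Z-f\|^2-V$ is within $3kn\lambda$ of $\|p-f\|^2$, except with probability at most $\alpha$.

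Under a BTL model with $\|\theta\|_\infty\le h$, put $u_s=x_s^{\mathrm T}(\theta^s-\theta)$. Projection does not increase the distance to $\theta$, so
$$\|\theta^{s+1}-\theta\|_{A_s}^2\le\|\theta^s-\theta\|_{A_{s-1}}^2+u_s^2+2\beta u_s(Z_s-f_s)+\beta^2x_s^{\mathrm T}A_s^{-1}x_s .$$
The conditional mean of $\beta u_s(Z_s-f_s)$ is at most $-u_s^2$. Also, $\sum_sx_s^{\mathrm T}A_s^{-1}x_s$ is at most the log-determinant of the final matrix, which is at most $n\log(1+2kd)$. Summing gives $\mathbb E\sum_su_s^2\le N$. Since $\|p-f\|^2\le\sum_su_s^2$, Markov's inequality proves the type I bound.

For general $P$, suppose that the rule accepts and the Azuma bounds hold. Then $\|p-f\|^2\le10N+6kn\lambda$, and $\|f-b(\theta')\|^2\le10N$ for some $\theta'$. The triangle inequality gives $k\Delta^2=O_{h,k}(n\log d)$. Since $\log d\le\frac32\log d_*$, the proposition follows. ∎

## References

[1] A. Makur and J. Singh, "Minimax hypothesis testing for the Bradley-Terry-Luce model," arXiv:2410.08360, 2024.

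[2] A. Makur and J. Singh, "Hypothesis testing for generalized Thurstone models," in *Proc. ICML*, 2025, arXiv:2512.02912.

[3] R. A. Bradley and M. E. Terry, "Rank analysis of incomplete block designs: I. The method of paired comparisons," *Biometrika*, vol. 39, 1952.

[4] R. D. Luce, *Individual Choice Behavior: A Theoretical Analysis*. Wiley, 1959.

[5] R. Herbrich, T. Minka, and T. Graepel, "TrueSkill: A Bayesian skill rating system," in *Proc. NIPS*, 2006.

[6] W.-L. Chiang et al., "Chatbot Arena: An open platform for evaluating LLMs by human preference," in *Proc. ICML*, 2024.

[7] A. Seshadri and J. Ugander, "Fundamental limits of testing the independence of irrelevant alternatives in discrete choice," in *Proc. ACM EC*, 2019.

[8] C. Rastogi, S. Balakrishnan, N. B. Shah, and A. Singh, "Two-sample testing on ranked preference data and the role of modeling assumptions," *J. Mach. Learn. Res.*, vol. 23, 2022.

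[9] R. Singh and O. Davidov, "Testing for lack of fit in paired comparison data," arXiv:2604.00426, 2026.

[10] S. Tang, Y. Wang, and C. Jin, "Is Elo rating reliable? A study under model misspecification," arXiv:2502.10985, 2025.

[11] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[12] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NIPS*, 2011.

[13] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," in *Proc. COLT*, 2023.

[14] L. Wasserman, A. Ramdas, and S. Balakrishnan, "Universal inference," *Proc. Natl. Acad. Sci.*, vol. 117, 2020.

[15] S. Bonhomme, K. Dano, and B. S. Graham, "Identification in a binary choice panel data model with a predetermined covariate," *SERIEs*, vol. 14, 2023.

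[16] A. P. Dawid, "Statistical theory: The prequential approach," *J. Roy. Statist. Soc. A*, vol. 147, 1984.

[17] V. Vovk, "Competitive on-line statistics," *Int. Statist. Rev.*, vol. 69, 2001.

[18] B. S. Clarke and A. R. Barron, "Information-theoretic asymptotics of Bayes methods," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[19] A. Rakhlin and K. Sridharan, "Online non-parametric regression," in *Proc. COLT*, 2014.

[20] W. Feller, "On a general class of 'contagious' distributions," *Ann. Math. Statist.*, vol. 14, 1943.

[21] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.

[22] J. A. Soloff, A. Guntuboyina, and J. Pitman, "Distribution-free properties of isotonic regression," *Electron. J. Statist.*, vol. 13, 2019.

[23] T. Robertson, F. T. Wright, and R. L. Dykstra, *Order Restricted Statistical Inference*. Wiley, 1988.

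[24] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.
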